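# THE EXACT CAPACITY OF LIPSCHITZ KERNEL CLASSES

Claude

*Autonomous unpublished manuscript*

JANUARY 2027

Key words and phrases: uniform entropy, packing numbers, variable kernel estimators, bandwidth matrices, Vapnik–Červonenkis classes, minimax redundancy.

AMS 2020 subject classification: Primary 41A46; Secondary 62G07, 62B10

## ABSTRACT

Take a non-constant Lipschitz kernel on $\mathbb R^d$ whose gradient is $O(|z|^{-1-\gamma})$ for some $\gamma>0$, and form the class of all its affine images. This paper finds, up to constant factors, the largest $L^2(Q)$ packing number of that class over all probability measures $Q$. For $d\ge2$ it has order $\delta^{-k}$, where $k$ is the number of identifiable parameters. The usual Vapnik–Červonenkis argument can give nothing better than $\delta^{-2k}$. On the line the order is $\delta^{-3}$, although there are only two parameters. The results extend to functions of several linear indices. For radial kernels the exponent is found in every $L^p$ with $1\le p<\infty$.

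## SECTION 1: Introduction

A kernel estimator whose smoothing matrix depends on the data is usually controlled through an empirical process indexed by all the translated and linearly rescaled copies of the kernel. Pollard (1982, Lemmas 12 and 13) isolated the property that makes this work. For suitable kernels, at most a constant multiple of $\delta^{-W}$ of the copies can be more than $\delta$ apart in $L^2(Q)$, whatever the probability measure $Q$. In the form given by Nolan and Pollard (1987), this became the standard assumption of the subject (Giné and Guillou 2002; Einmahl and Mason 2005). Any finite $W$ delivers the rates sought in those papers. What is the true value of $W$?

There are two obvious guesses. If the kernel is Lipschitz and its $k$ parameters stay in a compact set, a grid gives $W=k$. But the smoothing matrices do not stay in a compact set, and $Q$ can have structure at arbitrarily many scales and in arbitrarily many directions. The combinatorial argument copes with that, but it passes through $L^1$ and so yields $W=2k$ at best. For the uniform kernel on a ball, $2k$ cannot be improved.

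I shall show that, for Lipschitz kernels satisfying a mild tail condition, the first guess is right in every dimension except one. On the real line both guesses are wrong, and $W=3$. No logarithmic factors appear in either case. One of the examples turns the exponent into the exact coefficient of $\log n$ in a regression problem with arbitrary design and unrestricted parameters.

## SECTION 2: Statement of the results

Fix integers $1\le m\le d$ and a bounded function $K$ on $\mathbb R^m$. For $y$ in $\mathbb R^d$ write $v=v(y)$ for the column vector $(1,y)$, and $v_j$ for $v(y_j)$. Each $m\times(d+1)$ matrix $A$ defines a function

$$f_A(y)=K(Av).$$

Let $\mathcal F$ be the class of all these functions. Density estimation corresponds to $m=d$.

**1 Definition:** For $1\le p<\infty$, let $C_p(\mathcal F,Q,\delta)$ be the greatest size of a subclass of $\mathcal F$ whose members are more than $\delta$ apart in $L^p(Q)$. Write $C_p(\delta)$ for its supremum over all probability measures $Q$ on $\mathbb R^d$.

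The case $p=2$ is what Pollard called capacity. The symbols $\lesssim$ and $\asymp$ will indicate bounds, valid for all small $\delta$, whose constants may depend on $K$, $d$ and $p$ but never on $Q$.

**2 Definition:** Call $K$ regular if it is non-constant and locally Lipschitz, and if for some positive $L$ and $\gamma$

$$|\nabla K(z)|\le L(1+|z|)^{-1-\gamma}\qquad\text{almost everywhere.}$$

Let $H$ be the Lie group of invertible affine maps $g$ of $\mathbb R^m$ with $K\circ g=K$. The number of parameters is

$$k=m(d+1)-\dim H.$$

No monotonicity or algebraic structure is assumed.

**3 Theorem:** If $K$ is regular then $C_2(\delta)\asymp\delta^{-W}$, where

$$W=k\quad\text{if } m\ge2,\qquad\qquad W=2d+1\quad\text{if } m=1.$$

The sharpest general tool previously available is Haussler's (1995) theorem, which gives the exponent $2V$ when the subgraphs have VC dimension $V$. Like Pollard's Lemma 11, it reaches $L^2$ through the inequality $Q(f-g)^2\lesssim Q|f-g|$. Lemma 12 below shows that $C_1(\delta^2)\gtrsim\delta^{-2k}$, so no argument of that form can get below $2k$. Recent explicit bounds for kernel classes (Portier 2026) also rest on counting subgraphs. Direct Lipschitz bounds, such as that of Kim, Shin, Rinaldo and Wasserman (2019), have constants that depend on the bandwidth and on the range of the centres.

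The two cases of the theorem belong to one formula, which becomes visible when $p$ varies.

**4 Theorem:** Let $K$ be regular, and suppose that either $m=1$ or $K(z)$ depends only on $|z|$. Then for $1\le p<\infty$,

$$C_p(\delta)\asymp\delta^{-\max\{k,\ pd+1\}},$$

with one qualification: if $m\ge3$ and $pd+1=k$, the upper bound is proved only with an extra factor $\log(1/\delta)$.

The main idea is easiest to see in a third result, which supplies a multivariate substitute for bounded variation. Write $\operatorname{osc}(K,U)$ for the diameter of the set $K(U)$.

**5 Theorem:** Let $K$ be continuous. Suppose there is a measure $\nu$ on $\mathbb R^m$, of finite total mass $\|\nu\|$, such that $\operatorname{osc}(K,U)^p\le\nu U$ for every closed ball $U$. Then for all $\delta>0$,

$$C_p(\delta)\le\max\Big\{1,\ \|\nu\|\big(2(d+1)/\delta\big)^p\Big\}^{d+1}.$$

For $m=p=1$ the hypothesis is bounded variation. Giné and Nickl (2009) obtained a polynomial bound for kernels of bounded $p$-variation on the line. For $p=m$ the hypothesis is a condition of Radó and Reichelderfer (see Malý 1999), and Lemma 10 shows that every regular kernel satisfies it. The $L^m$ exponent is therefore at most $m(d+1)$, the number of entries of $A$. This explains the special position of the line: the $L^m$ norm dominates the $L^2$ norm only when $m\ge2$. The remaining work goes into discounting the symmetries of $K$ and into saving one last power of $\delta$.

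The lower bounds are proved in Section 3, the upper bounds in Sections 4 and 5.

**6 Example:** The variable kernel estimators of Pollard's Example 7 are indexed by the functions

$$\rho[(y-x)'V(y-x)],\qquad x\in\mathbb R^d,\ V\text{ positive definite.}$$

Take $m=d$ and $K(z)=\rho(|z|^2)$, and suppose $K$ is regular. The normal, Epanechnikov, triangular, exponential and Student kernels all qualify. Invertible matrices are dense, so this class has the same capacity as $\mathcal F$. Its exponent is $\frac12d(d+3)$ for $d\ge2$, and 3 for $d=1$.

In the plane, for instance, the proof of Pollard's Lemma 13 gives any exponent above 16. No argument through $L^1$ can get below 10. The true value is 5.

Some smoothness is essential. Among ellipsoids near the unit ball, the volume of a symmetric difference is comparable to the distance between the parameters. The indicator of the ball therefore has $C_2(\delta)\gtrsim\delta^{-d(d+3)}$.

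Smoothness alone does not make the exponent equal to the number of parameters. The subclass with $V$ diagonal has $2d$ parameters, yet its exponent is at least $2d+1$ in every dimension, by the remark after Lemma 13. □

**7 Example:** The logistic function $K(z)=1/(1+\exp(-z))$ is regular. The functions $K(a'y+b)$, with no bound on $a$ or $b$, therefore have $C_p(\delta)\asymp\delta^{-pd-1}$. The same holds for the ridges $\exp[-(a'y+b)^2]$. The larger class of functions $\exp[-(a_1'y+b_1)^2-(a_2'y+b_2)^2]$ has $m=2$ and $k=2d+1$. Adding the second index nearly doubles the number of parameters, but it changes $C_2(\delta)$ only by a bounded factor. □

**8 Example:** Let $K$ be regular. Observe $f(y_i)+\varepsilon_i$ at design points $y_1,\dots,y_n$, with independent standard normal errors and $f$ in $\mathcal F$. Write $\mathbb P_f$ for the joint distribution and $D$ for Kullback–Leibler divergence. The minimax redundancy at the worst design is

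$$\mathcal R_n=\sup_{y_1,\dots,y_n}\ \inf_{\mathbb M}\ \sup_{f\in\mathcal F}D(\mathbb P_f\|\mathbb M),$$

where $\mathbb M$ runs over distributions on $\mathbb R^n$. With $W$ as in Theorem 3,

$$\mathcal R_n=\tfrac12W\log n+O(1).$$

For $m\ge2$ the familiar $\frac12k\log n$ of compact smooth models (Clarke and Barron 1994) thus survives with no restriction on parameters or design. Fitting the position and width of a single peak on the line costs $\frac32\log n$. For the related problem of logistic regression, Qian, Rakhlin and Zhivotovskiy (2024) obtained design-free regret bounds of order $d\log n$, without the leading constant.

The deduction uses standard devices (Haussler and Opper 1997; Yang and Barron 1999). For the upper bound, let $Q$ be the empirical measure of the design, and mix uniformly over a maximal subclass with members more than $n^{-1/2}$ apart. This gives $\mathcal R_n\le\log C_2(n^{-1/2})+\frac12$.

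For the lower bound, put the uniform prior on a finite set $G$ of mean vectors, with densities $\phi_g$. The redundancy is at least the mutual information, which equals

$$\log|G|-\mathbb E\log\sum_{g'}\phi_{g'}/\phi_g\ \ge\ \log|G|-2\log\max_g\sum_{g'}\exp(-|g-g'|^2/8).$$

The inequality comes from $\sum t_i\le(\sum t_i^{1/2})^2$ and Jensen's inequality. If $m\ge2$, repeat each of the points of Lemma 12 at least $\lfloor n/k\rfloor$ times, and take a grid of mesh $n^{-1/2}$ in the cube. If $m=1$, use the points of Lemma 13 with $N=\lfloor n/2d\rfloor$, put the other design points at the origin, and let $a$ run over a grid of mesh $n^{-1/2}$. Either way $|G|\gtrsim n^{W/2}$, and the members of $G$ have integer vectors as labels, with $|g-g'|^2$ at least a constant times the $\ell^1$ distance between the labels. The last sum is therefore bounded. □

## SECTION 3: Geometric results

Throughout this section $K$ is regular. Put $\omega(z)=(1+|z|)^{-\gamma}$. Give each path in $\mathbb R^m$ the length $\int(1+|z|)^{-1-\gamma}|dz|$, and let $\theta$ be the resulting metric. It is bounded, continuous, and invariant under the orthogonal group $O(m)$. Both $K$ and $\omega$ are Lipschitz for $\theta$. If $m\ge2$, then

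$$\theta(z,z')\lesssim\omega(z)\min\{1,\ |z-z'|/(1+|z|)\}\qquad\text{whenever }|z|\le|z'|.\tag{9}$$

To see this, use the straight segment if $|z-z'|\le\frac12(1+|z|)$. Otherwise follow a circle of radius $|z|$ and then a ray.

For $1\le i\le m$ regard $\mathbb R^i$ as the span of the first $i$ coordinate vectors of $\mathbb R^m$. Write $e$ for the first of them. Let $\nu_i$ be the finite measure on $\mathbb R^i$ with density $(1+|z|)^{-i-p\gamma}$.

**10 Lemma:** Every closed ball $U$ of $\mathbb R^m$ with centre in $\mathbb R^i$ satisfies

$$(\operatorname{diam}_\theta U)^{\max\{p,i\}}\lesssim\nu_i(U\cap\mathbb R^i).$$

**Proof:** Let $r$ be the radius of $U$ and $z_0$ its point nearest the origin. Put $s=1+|z_0|$ and $u=\min\{1,r/s\}$. A point $z$ of $U$ at distance $t$ from $z_0$ has $1+|z|\ge\max\{s,t\}$. Hence

$$\operatorname{diam}_\theta U\le2\int_0^{2r}\max\{s,t\}^{-1-\gamma}\,dt\lesssim s^{-\gamma}u.$$

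Shrink $U$ towards $z_0$ until its radius is $su$. The smaller ball is centred in $\mathbb R^i$, and $1+|z|\le3s$ on it. So $\nu_i(U\cap\mathbb R^i)\gtrsim s^{-p\gamma}u^i$. Both $s^{-\gamma}$ and $u$ are at most 1, and the assertion follows. □

**11 Lemma:** If $m=1$ then $\dim H=0$. If $m\ge2$, an affine change of coordinates in $\mathbb R^m$ makes $H$ a closed subgroup of $O(m)$.

**Proof:** On the line, a group of positive dimension contains all translations or all dilations about some point. Either would force $K$ to be constant.

For $m\ge2$, inequality (9) shows that $K$ has a limit $K_\infty$ at infinity. For small $c>0$ the set $\{|K-K_\infty|>c\}$ is non-empty, open and bounded. Every member of $H$ preserves the uniform distribution on it. Choose coordinates in which that distribution has mean zero and identity covariance. □

The change of coordinates affects neither $\mathcal F$ nor regularity, so assume it has been made.

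**12 Lemma:** There are points $y_1,\dots,y_k$ for which $\{(f(y_1),\dots,f(y_k)):f\in\mathcal F\}$ contains a cube. Consequently $C_p(\delta)\gtrsim\delta^{-k}$.

**Proof:** Split $y$ as $(z,z')$ with $z$ in $\mathbb R^m$, and define $A_0$ by $A_0v=z$. For an $m\times(d+1)$ matrix $X$ put $g_X(y)=\nabla K(z)\cdot Xv$, wherever $K$ is differentiable at $z$.

Suppose $g_X=0$ almost everywhere. Write $Xv=\xi(z)+X'z'$, with $\xi$ an affine vector field. Then $\xi$ and each column of $X'$ annihilate $K$ almost everywhere. By Fubini's theorem $K$ is constant along almost every orbit of their flows, and by continuity along every orbit. Thus $\xi$ belongs to the Lie algebra of $H$. Also $X'=0$, because by Lemma 11 the group $H$ contains no line of translations.

It follows that there are $X_1,\dots,X_k$ with linearly independent $g_{X_i}$. Choose points $y_j$ at which these functions are defined and $\det[g_{X_i}(y_j)]\ne0$. The continuous map

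$$t\mapsto\big(f_{A_0+\sum t_iX_i}(y_j)\big)_{j\le k}$$

has an invertible derivative at $t=0$. By Brouwer's theorem its range contains a cube. For the bound on $C_p$, take $Q$ uniform on the $y_j$. □

**13 Lemma:** There are a non-degenerate interval $I$ and a constant $c_0>0$ with the following property. For each $N$ there are $dN$ non-zero points, and functions $f_{a,J}$ in $\mathcal F$ indexed by $a\in I$ and $J\in\{1,\dots,N\}^d$, such that $f_{a,J}(0)=a$ and

$$|f_{a,J}-f_{a',J'}|\ge c_0\quad\text{at no fewer than }\textstyle\sum_l|J_l-J_l'|\text{ of the points.}$$

Consequently $C_p(\delta)\gtrsim\delta^{-pd-1}$.

**Proof:** As $t\to+\infty$, the values $K(b+te)$ tend to a limit $K_\infty$, uniformly for $b$ in bounded sets. The range of $K$ contains a compact interval $I$ at some positive distance $3c_0$ from $K_\infty$. Choose a bounded family of points $b_a$ with $K(b_a)=a$ for $a$ in $I$. Then choose $\eta>0$ and $\Lambda>1$ so that $K(b_a+te)$ is within $c_0$ of $a$ for $0\le t\le\eta$, and within $c_0$ of $K_\infty$ for $t\ge\eta\Lambda$. With $y[l]$ denoting the coordinates of $y$, define

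$$f_{a,J}(y)=K\Big(b_a+\eta\sum_l\Lambda^{-J_l}y[l]\,e\Big).$$

Use the points $\Lambda,\Lambda^2,\dots,\Lambda^N$ on each coordinate axis. At the $j$th point of the $l$th axis, $f_{a,J}$ is within $c_0$ of $I$ if $j\le J_l$, and within $c_0$ of $K_\infty$ otherwise. This proves the first assertion.

Now let $Q$ put mass $\frac12$ at the origin and spread the rest evenly over the $dN$ points. Take the largest $N$ with $c_0^p/(2dN)>\delta^p$, and let $a$ move in steps of $3\delta$. □

When $m=d$, one may replace $e$ in the $l$th summand by the $l$th coordinate vector. The construction then uses only diagonal smoothing matrices.

Lemmas 12 and 13 give all the lower bounds in Theorems 3 and 4. The last lemma says that an enlarged random simplex seldom has small measure.

**14 Lemma:** Let $y_0,\dots,y_d$ be independent observations from a distribution $Q$ with a density, and put

$$S=\Big\{y:\ v(y)=\sum_j\lambda_jv_j\text{ with }\max_j|\lambda_j|\le2\Big\}.$$

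Then $\mathbb P\{QS\le t\}\le(d+1)t$. In particular, for $0\le\beta<1$ the expectation of $(QS)^{-\beta}$ has a bound that depends only on $d$ and $\beta$.

**Proof:** Delete the last coordinate of each $v_j$. Among the $d+1$ shortened vectors choose $d$ with the largest absolute determinant. By Cramer's rule the remaining one is a combination of them with coefficients in $[-1,1]$. At the cost of a factor $d+1$, it is enough to treat the event that the remaining one has index 0.

Condition on $y_1,\dots,y_d$. Every $y$ has a unique representation

$$v(y)=\sum_{j\ge1}c_j(y)v_j+s(y)(0,\dots,0,1).$$

Let $T=\{y:\max_j|c_j(y)|\le1\}$. On the event in question $y_0$ belongs to $T$, and $s(y_0)\neq0$ almost surely. If $y\in T$ and $|s(y)|\le|s(y_0)|$, then with $\lambda=s(y)/s(y_0)$,

$$v(y)=\lambda v_0+\sum_{j\ge1}[c_j(y)-\lambda c_j(y_0)]v_j,$$

so that $y\in S$. Thus $QS\ge F(|s(y_0)|)$, where $F(r)=Q\{y\in T:|s(y)|\le r\}$. The set of $y_0$ in $T$ with $F(|s(y_0)|)\le t$ has $Q$ measure at most $t$. □

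## SECTION 4: Proofs of Theorems 3 and 5

The plan is to put a finite measure on the matrices that gives substantial mass to every small ball. Chazelle and Welzl (1989) proved a packing lemma for hyperplane arrangements in this way, by counting the vertices that can be reached from a point in a few short steps. I adapt their idea by replacing hyperplanes with vector constraints $Av=z$, and by allowing rotations between the steps. There are five stages.

### SMOOTHING

Finitely many strict inequalities $Q|f_A-f_B|^p>\delta^p$ survive when $Q$ is convolved with a narrow normal distribution. So assume from now on that $Q$ has a density.

In Theorem 5 they also survive when $K$ is convolved with a narrow normal distribution. By Jensen's inequality, the hypothesis of that theorem is preserved if $\nu$ is treated likewise. So assume that $\nu$ has a density too.

### PINNING

This stage proves Theorem 5. Put $\varepsilon=\delta/(2d+2)$. If $\varepsilon^p\ge\|\nu\|$ then $C_p(\delta)=1$, so suppose $\varepsilon^p<\|\nu\|$.

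Call a pair $(y,z)$ a pin, and say that $A$ obeys it if $Av=z$. Give lists of $d+1$ pins the measure $(Q\otimes\nu)^{d+1}$. Almost every list is obeyed by exactly one matrix, its vertex.

Suppose $A$ obeys the pins $(y_i,z_i)$ for $0\le i<j$, where $j\le d$. Choose a non-zero row vector $\ell$ with $\ell v_i=0$ for $i<j$, and set

$$G_t=\{(y,z):\ \ell v\ne0,\ |z-Av|\le t|\ell v|\}.$$

Its $Q\otimes\nu$ measure increases continuously from 0 towards $\|\nu\|$. Choose $t$ to make that measure $\varepsilon^p$. For $(y,z)$ in $G_t$ put

$$A'=A+x\ell,\qquad x=(z-Av)/\ell v.$$

Then $A'$ obeys the old pins and the new one. Because $|x|\le t$, at every point $\tilde y$ both $A\tilde v$ and $A'\tilde v$ lie in the ball $U(\tilde y)$ with centre $A\tilde v$ and radius $t|\ell\tilde v|$. Hence

$$Q|f_{A'}-f_A|^p\le\int\nu U(\tilde y)\,Q(d\tilde y)=\varepsilon^p.$$

In short, a step of length $\varepsilon$ reaches a set of new pins of measure $\varepsilon^p$.

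Now fix $A$, and let $\Omega$ be the measurable set of lists whose vertex $B$ satisfies $\|f_B-f_A\|_p\le\delta/2$. Consider $j$ pins, with linearly independent $v_i$, that are obeyed by a matrix whose function is within $j\varepsilon$ of $f_A$. Downward induction on $j$, using Fubini's theorem, shows that the section of $\Omega$ at those pins has measure at least $\varepsilon^{p(d+1-j)}$. The intermediate matrices need not be chosen measurably.

Thus $\Omega$ has measure at least $\varepsilon^{p(d+1)}$. Functions more than $\delta$ apart have disjoint sets $\Omega$, and the total mass is $\|\nu\|^{d+1}$. Theorem 5 follows.

### ROTATION

From here on $K$ is regular. Define a pseudometric on matrices by

$$\Delta(A,B)=\min_{R\in O(m)}\|\theta(Av,RBv)\|_p,$$

the norm being that of $L^p(Q)$. Let $M(\delta)$ be the largest number of matrices that can be more than $\delta$ apart for $\Delta$. For $0\le j\le d$ put $m_j=\min\{j+1,m\}$ and $q_j=\max\{p,m_j\}$. This stage and the next will show that

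$$M(\delta)\lesssim\delta^{-w},\qquad w=1+\sum_{j=1}^dq_j.\tag{15}$$

Confine the $j$th pin to $z_j\in\mathbb R^{m_j}$, and give lists the measure

$$\mu=\bigotimes_{j=0}^d(Q\otimes\nu_{m_j}).$$

Suppose $A$ obeys such pins for $i<j$, and choose $\ell$ as before. If $j\ge m$, let $R_y$ be the identity. If $j<m$, let $R_y$ be an orthogonal map that fixes $\mathbb R^j$ pointwise and carries $Av$ to the point of $\mathbb R^{j+1}$ with non-negative last coordinate. In either case $R_y$ fixes all the earlier $z_i$, and $R_yAv$ is a continuous function of $y$ with values in $\mathbb R^{m_j}$. For small $\delta$, choose $t$ so that

$$G_t=\{(y,z):\ \ell v\neq0,\ z\in\mathbb R^{m_j},\ |z-R_yAv|\le t|\ell v|\}$$

has $Q\otimes\nu_{m_j}$ measure $\delta^{q_j}$.

Each pin in $G_t$ is obeyed, along with the old pins, by a matrix $A'=R_y(A+x\ell)$ with $|x|\le t$. The ball $U(\tilde y)$ has the same $\theta$-diameter as $R_{\tilde y}U(\tilde y)$, whose centre lies in $\mathbb R^{m_j}$. Since $q_j\ge p$, Lemma 10 gives

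$$\Delta(A,A')^{q_j}\le\int[\operatorname{diam}_\theta U(\tilde y)]^{q_j}\,Q(d\tilde y)\lesssim(Q\otimes\nu_{m_j})G_t=\delta^{q_j}.$$

So a step of length $O(\delta)$ reaches a set of $j$th pins of measure $\delta^{q_j}$.

### WEIGHTING

For $j=0$ the step just described gives $\delta^p$, whereas (15) allows only one power of $\delta$. To improve it, define

$$h(A)=\|\omega(Av)\|_p.$$

This function is Lipschitz for $\Delta$. I claim that a step of length $O(\delta)$ from $A$ reaches a set of initial pins of measure at least a constant times

$$\delta\max\{h(A),\delta\}^{p-1}.$$

If $h(A)\le\delta$, that has already been shown. Otherwise put $t=\delta/h(A)<1$, and consider the pins $(y,z)$ with

$$z=\big[|Av|+\lambda(1+|Av|)\big]e,\qquad0\le\lambda\le t.$$

Their $Q\otimes\nu_1$ measure is at least a constant times $t\,Q\,\omega(Av)^p=\delta h(A)^{p-1}$. Such a pin is obeyed by the matrix $A'$ defined by

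$$A'\tilde v=(1+\lambda)R_yA\tilde v+\lambda e\qquad\text{for all }\tilde y.$$

The passage from a point $a$ to $(1+\lambda)a$ and then to $(1+\lambda)a+\lambda e$ has $\theta$-length $O(t\omega(a))$. Hence $\Delta(A,A')\lesssim th(A)=\delta$, which proves the claim.

Write $B$ for the vertex of a list. The induction of the pinning stage now gives, for some constant $c_1$,

$$\mu\{\Delta(A,B)\le c_1\delta\}\gtrsim\delta^w\max\{h(A),\delta\}^{p-1}.$$

On that set $h(B)\lesssim\max\{h(A),\delta\}$. Therefore every $\Delta$-ball of radius $c_1\delta$ receives mass at least a constant times $\delta^w$ from the weighted measure $h(B)^{1-p}\,d\mu$.

It remains to bound the total mass of the weighted measure. Let $S$ be the set of Lemma 14. Any matrix $B$ has $|Bv|\le2\sum_j|Bv_j|$ on $S$, so

$$h(B)^p\gtrsim QS\cdot\prod_{j=0}^d(1+|Bv_j|)^{-p\gamma}.\tag{16}$$

For the vertex, $Bv_j=z_j$. Consequently

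$$\int h(B)^{1-p}\,d\mu\lesssim\mathbb E(QS)^{-(1-1/p)}\prod_{j=0}^d\int(1+|z|)^{(p-1)\gamma}\,\nu_{m_j}(dz).$$

The integrals converge because $(p-1)\gamma<p\gamma$, and Lemma 14 bounds the expectation uniformly in $Q$. This establishes (15).

### COSETS

The rotations ignored by $\Delta$ must now be put back. Set $\tau=\frac12m(m-1)-\dim H$. There are $O(\delta^{-\tau})$ orthogonal maps $R_i$ such that each $R$ in $O(m)$ can be written as $gR'$, with $g\in H$ and with $R'$ within $\delta$ of some $R_i$. For $m\ge2$ this holds because the cosets of $H$ form a compact manifold of dimension $\tau$. For $m=1$ take $R_i=\pm1$.

Let $\{A_l\}$ be a maximal set of matrices more than $\delta$ apart for $\Delta$. Since $K$ is Lipschitz for $\theta$, each $f_A$ lies within $O(\delta)$ of some $f_{RA_l}=f_{R'A_l}$. The gradient bound gives $|K(R'z)-K(R_iz)|\lesssim\delta$ uniformly in $z$. So the functions $f_{R_iA_l}$ approximate all of $\mathcal F$ to within $O(\delta)$, and for some constant $c_2$,

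$$C_p(\mathcal F,Q,c_2\delta)\lesssim\delta^{-\tau}M(\delta).\tag{17}$$

Take $p=2$. If $m=1$, then $\tau=0$ and $w=2d+1$. If $m\ge2$, then $q_j=m_j$ for every $j\ge1$, so that

$$w=\sum_{j=0}^dm_j=m(d+1)-\tfrac12m(m-1)=k-\tau.$$

Theorem 3 follows from (15) and (17).

## SECTION 5: Proof of Theorem 4

Here $\tau=0$ and $k=\sum_jm_j$. The exponent $w$ in (15) equals $pd+1$ when $p\ge m$, and equals $k$ when $p\le2\le m$. Only the range $2<p<m$ remains.

In that range the order of the pins matters, and I choose them by sampling. The random tolerances below resemble the precision sampling of Andoni, Krauthgamer and Onak (2011). The leave-one-out count is a standard device, found for example in Gärtner and Welzl (2001).

### SAMPLING

A probe is a triple $(y,s,u)$ of independent variables. Here $y$ has distribution $Q$; the scale $s$ takes the values $1,2,4,\dots$ with probabilities proportional to $s^{-p\gamma}$; and $u^p$ is uniform on $(0,1)$. Attach to the probe the vector $x=v/(su)$. Call it active for $A$ if $s\le1+|Av|<2s$. Integrating out $s$ and $u$, and using (9), gives

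$$\Delta(A,B)^p\lesssim\mathbb P\{\text{the probe is active for }A\text{ or }B,\text{ and }|(A-B)x|>1\}.\tag{18}$$

Draw $N=\lceil\delta^{-p}\rceil$ independent probes. The frame of $A$ consists of the $d+1$ active probes that maximize $|\det(x_0,\dots,x_d)|$, with ties broken by a fixed rule. Label them so that $u_0\le\dots\le u_d$, and put

$$\Pi_A=\Big\{\sum_j\lambda_jx_j:\ \max_j|\lambda_j|\le1\Big\}.$$

If fewer than $d+1$ probes are active, there is no frame and $\Pi_A$ is empty. Let $\pi_A$ be the conditional probability, given the sample, that a new probe is active for $A$ and has its vector outside $\Pi_A$.

Among $N+1$ probes, at most $d+1$ can be active and outside the set $\Pi_A$ built from the other $N$. This is clear if no more than $d+1$ are active. Otherwise Cramer's rule shows that any such probe belongs to every set that maximizes the determinant. By symmetry, $\mathbb E\pi_A\le(d+1)/(N+1)$.

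Call $A$ good if $\pi_A\le4(d+1)/N$ and every sampled $u$ is at least $\varepsilon=(4N)^{-1/p}$. Each fixed $A$ is good with probability at least $\frac12$.

### COUNTING

Fix, before sampling, a family of $M$ matrices more than $c_3\delta$ apart for $\Delta$, with $c_3$ a large constant. By (18), at most one good member has no frame.

Consider the good members that share a given frame. Rotating a matrix changes neither its active probes nor its $\Delta$-distances. By the Gram–Schmidt procedure, assume that each of them has $Ax_j\in\mathbb R^{m_j}$ for all $j$. If two of them had $|(A-B)x_j|\le1/(d+1)$ for all $j$, then $|(A-B)x|\le1$ on $\Pi_A=\Pi_B$. Inequality (18) would give $\Delta(A,B)^p\lesssim\pi_A+\pi_B\lesssim\delta^p$, contradicting the choice of $c_3$. Since $|Ax_j|\le2/u_j$, the frame is shared by at most a constant times $\prod_ju_j^{-m_j}$ good members.

Not every set of probes can be the frame of a good matrix. Consider the seminorm obtained by adding $|Ax|$ to the absolute value of the first coordinate of $x$. For an active probe it lies between $1/u$ and $2/u$. On $\Pi_A$ it is therefore at most $2(d+1)/u_0$, and every active probe with $u<u_0/(2d+2)$ falls outside $\Pi_A$. A probe is active with probability at least a constant times $h(A)^p$, independently of $u$. So $\pi_A\gtrsim u_0^ph(A)^p$. By (16), the frame of a good matrix satisfies

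$$Nu_0^p\,QS\prod_js_j^{-p\gamma}\lesssim1.$$

Bound the indicator of this condition by a constant times the $(-\beta)$th power of its left side, where $\beta=1-1/(2p)$. Sum over all possible frames and take expectations. Lemma 14 disposes of the $y_j$, and $\mathbb Es^{p\gamma\beta}<\infty$ disposes of the $s_j$. What is left is

$$M\lesssim1+N^{d+1-\beta}\int_{\varepsilon\le u_0\le\dots\le u_d\le1}u_0^{-p\beta}\prod_{j=0}^du_j^{p-m_j}\,\frac{du_j}{u_j}.\tag{19}$$

Put $u_{-1}=\varepsilon$ and $u_{d+1}=1$, and change to the variables $t_r=\log(u_{r+1}/u_r)$ for $-1\le r\le d$. They are non-negative with sum $T=\log(1/\varepsilon)$. Because $4N=\exp(pT)$, the last term of (19) is a constant times the integral of $\exp(\sum_ra_rt_r)$ over this simplex, where

$$a_{-1}=pd+\tfrac12,\qquad a_r=m_0+\dots+m_r+p(d-r)\quad\text{for }r\ge0.$$

Notice that $a_0=pd+1$ and $a_d=k$. For $1\le r\le d$ the differences $a_r-a_{r-1}=m_r-p$ are non-decreasing. The first is negative and the last is positive. So every coefficient other than $a_0$ and $a_d$ is strictly smaller than $\max\{a_0,a_d\}$.

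The integral is therefore $O(\exp[T\max\{a_0,a_d\}])$ if $a_0\ne a_d$, and at most a factor of order $T$ larger if $a_0=a_d$. Since $\varepsilon\asymp\delta$, Theorem 4 follows from (17).

Three questions are left open. I do not know whether the logarithm in the exceptional case of Theorem 4 is needed. The coincidence $pd+1=k$ also occurs for $m=p=2$, and there Section 4 shows that it is not. For diagonal smoothing matrices in dimension $d\ge3$, the bounds of Example 6 leave a gap between $2d+1$ and $\frac12d(d+3)$. Finally, Pollard's Lemma 13 admits profiles such as $\rho(t)=(1-t)_+^\alpha$ with $0<\alpha<1$, which lie between the uniform kernel and the regular ones. Does a smooth $Q$ still produce the largest exponent for these when $d\ge2$?
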